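# A Short Proof of the $O(nT)$ Time Bound for Double-layered Food Packing Problems with Integral Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the lexicographic bi-criteria problems of upright and diagonal double-layered food packing systems. Items are chosen from $n$ slots of two hoppers each. Their total weight must reach a target $T$ and should be as small as possible, and ties are broken in favor of larger total priority. Karuno, Nagamochi and Wang proved that both problems can be solved in $O(nT)$ time when the data are positive integers and every item is lighter than $T$. We derive this bound from one recursion over one table, common to both types and indexed by the weight that is still required. The recursion is of a standard knapsack kind. It needs no structural lemma on optimal solutions and no upper bound on the item weights. Under the original assumptions, we also give a short verification of the two original algorithms.

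***Key words***: Automatic Combination Weighers, Lexicographic Order, Remaining Target Weight, Multiple-choice Knapsack, Dynamic Programming.

## 1. Introduction

We consider the choice that an *automatic combination weigher* makes each time it fills a package. A double-layered weigher has $n$ weighing hoppers, each with a booster hopper below it. Every hopper holds one item of known weight and priority. The machine must release items of total weight at least $T$. Among such choices it prefers the lightest, and among the lightest it prefers one of largest total priority. The construction of the machine, either *upright* or *diagonal*, limits which items can be released together.

Karuno, Nagamochi and Wang⁽¹⁾ showed that an optimal choice can be found in $O(nT)$ time for both types. They assume a feasible instance with positive integer data and $w_{\max}<T$, where $w_{\max}$ bounds the item weights. Their proof has two stages. First, for each type, a dynamic program with five arrays tabulates the *exact* weights of partial solutions, and its last row is searched for the optimal weight $T^*$. This takes $O(n^2w_{\max})$ time. Second, they prove $T^*<T+w_{\max}$ for each type, truncate the arrays, and apply $w_{\max}<T$.

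We index the table by a *lower bound* on the weight, and store the weight itself in the entry together with the priority. Choosing items can only decrease the weight still required, so the index stays between $0$ and $T$ by construction. The second stage therefore disappears, along with the assumption $w_{\max}<T$. The final search and the separate treatment of the two types are also unnecessary (Theorem 1). Since the theorem of Ref. (1) is stated for two particular algorithms, we verify these as well, under their original assumptions (Theorem 2). Neither proof relies on a cited result.

To our knowledge, the only published proof for these two problems is that of Ref. (1), which extends work on single-layered systems⁽²⁾. The tools we use are classical. Recursion on a remaining resource goes back to Bellman⁽³⁾, and both the truncation of a remaining demand at zero and the use of lexicographically ordered costs are folklore. Choosing one alternative from each class is the setting of the multiple-choice knapsack problem⁽⁴⁾⁽⁵⁾. The closest general result is its dynamic program with running time linear in the required profit (see Ref. (6), Section 3.1), where profit plays the role of our weight. Applying that program here would call for an additional reduction merging the two objectives into one. Recent algorithms for small weights⁽⁷⁾⁽⁸⁾ obtain different bounds by longer arguments. Our contribution is the simplified proof, and we claim no new dynamic programming technique.

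## 2. Problem Description

### 2.1. Constructional Features of Slots

Slot $i$ consists of the $i$-th weighing hopper and its booster. The decision at this slot is a *pattern* $s_i=\langle x_i,y_i\rangle\in\{0,1\}^2$, where $x_i=1$ releases the item in the weighing hopper and $y_i=1$ releases the item in the booster. The upright type requires $x_i\le y_i$, and the diagonal type requires $x_i+y_i\le 1$. The set $S$ of allowed patterns is thus

$$
S=\begin{cases}\{\langle0,0\rangle,\langle0,1\rangle,\langle1,1\rangle\}&\text{(upright)},\\ \{\langle0,0\rangle,\langle0,1\rangle,\langle1,0\rangle\}&\text{(diagonal)}.\end{cases}
$$

### 2.2. Formulations

An instance consists of the following positive integers.

- $w_i,\ \gamma_i$: weight and priority of the item in the $i$-th weighing hopper.
- $b_i,\ \lambda_i$: weight and priority of the item in the $i$-th booster.
- $T$: the target weight.

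We define the *weight*, *priority* and *cost* of a pattern $s=\langle x,y\rangle$ at slot $i$ by

$$
a_i(s)=w_ix+b_iy,\qquad g_i(s)=\gamma_ix+\lambda_iy,\qquad c_i(s)=\bigl(a_i(s),-g_i(s)\bigr).
$$

The weight, priority and cost of a sequence $(s_1,\dots,s_k)\in S^k$ are the corresponding sums over slots $1,\dots,k$. Costs are added componentwise and compared lexicographically. A smaller cost thus means a smaller weight, or an equal weight and a larger priority. Adding the same pair to two costs preserves their order.

The problems LEXICO_PACK_U and LEXICO_PACK_D of Ref. (1) are the following problem with the upright and the diagonal set $S$, respectively.

$$
\text{minimize }\ \sum_{i=1}^n c_i(s_i)\qquad\text{subject to }\ \sum_{i=1}^n a_i(s_i)\ge T,\quad (s_1,\dots,s_n)\in S^n. \tag{1}
$$

We write $T^*$ for the weight of an optimal solution. As in Ref. (1), an addition, a comparison or a table access counts as one step.

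## 3. Dynamic Programming

For $0\le k\le n$ and $0\le t\le T$, we define

$$
F_k(t)=\text{the minimum cost of a sequence in }S^k\text{ of weight at least }t.
$$

If there is no such sequence, we put $F_k(t)=\infty$, where $\infty$ exceeds every pair and is unchanged by addition. The optimal value of problem (1) is $F_n(T)$. The recursion is

$$
F_0(0)=(0,0),\qquad F_0(t)=\infty\quad(t\ge1), \tag{2}
$$

$$
F_k(t)=\min_{s\in S}\Bigl\{c_k(s)+F_{k-1}\bigl(\max\{0,\,t-a_k(s)\}\bigr)\Bigr\}\quad(k\ge1). \tag{3}
$$

Equation (2) holds because the empty sequence has weight and priority zero. For Eq. (3), fix the last pattern $s_k=s$. Then

$$
(s_1,\dots,s_{k-1},s)\text{ has weight at least }t\iff(s_1,\dots,s_{k-1})\text{ has weight at least }t-a_k(s). \tag{4}
$$

Weights are nonnegative, so a negative bound on the right may be replaced by $0$. Since adding $c_k(s)$ preserves the order of costs, the term for $s$ in Eq. (3) is the minimum cost of a sequence of weight at least $t$ that ends in $s$. Minimizing over $s$ proves Eq. (3).

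Our algorithm, Lexico_Cover, fills the table by Eqs. (2) and (3), and reports infeasibility if $F_n(T)=\infty$. Otherwise it sets $t:=T$. For $k=n,\dots,1$, it then takes a pattern $s_k$ attaining the minimum in Eq. (3) and sets $t:=\max\{0,t-a_k(s_k)\}$.

Every entry visited is finite, so this walk ends at $F_0(0)=(0,0)$. The costs of the chosen patterns therefore sum to $F_n(T)$. In particular their weight is $T^*\ge T$, and they form an optimal solution. Equation (3) is evaluated for $n(T+1)$ entries with three terms each, and the walk takes $O(n)$ time. We have proved the following theorem.

**Theorem 1** *For any instance of LEXICO_PACK_U or LEXICO_PACK_D with positive integer data, Lexico_Cover finds an optimal solution, or correctly reports infeasibility, in $O(nT)$ time.*

We now turn to the algorithms Lexico_FDP(U) and Lexico_FDP(D) of Ref. (1). Let $w_{\max}$ be an integer upper bound on all $w_i$ and $b_i$. Let $Q=\sum_{i=1}^n\max_{s\in S}a_i(s)$ be the largest weight of a sequence in $S^n$, and put $L=\min\{T+w_{\max}-1,\,Q\}$. In our notation, both algorithms compute

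$$
z_k(p)=\max_{s\in S}\bigl\{g_k(s)+z_{k-1}(p-a_k(s))\bigr\}\qquad(1\le k\le n,\ 0\le p\le L). \tag{5}
$$

Here $z_0(0)=0$, and every other value with $k=0$ or $p<0$ is $-\infty$. The algorithms then backtrack from the least $p\ge T$ for which $z_n(p)$ is finite. (Ref. (1) writes out the row $k=1$, encodes $-\infty$ by $-1$ and a flag $u_k(p)=0$, and stores the three terms of Eq. (5) as $q_k^{(1)}(p),q_k^{(2)}(p),q_k^{(3)}(p)$.)

The cutoff $L$ is part of the definition of these algorithms, so here we do have to check that $T^*\le L$. We use the item deletion idea of Ref. (1), with one rule for both types.

**Theorem 2** (Karuno, Nagamochi and Wang⁽¹⁾) *If the data are positive integers and $w_{\max}<T\le Q$, then Lexico_FDP(U) and Lexico_FDP(D) find optimal solutions of LEXICO_PACK_U and LEXICO_PACK_D, respectively, in $O(nT)$ time.*

*Proof.* Equivalence (4) also holds with "exactly" in place of "at least". By induction on $k$, the value $z_k(p)$ is thus the largest priority of a sequence in $S^k$ of weight exactly $p$, or $-\infty$ if there is none. Backtracking from a finite entry recovers such a sequence. Hence the output is optimal provided that $T^*\le L$.

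Since $0<T\le Q$, an optimal solution exists, releases at least one item, and has $T^*\le Q$. Delete from it one weighing hopper item if it has any, and one booster item otherwise. The result lies in $S^n$: lowering an $x_i$ violates neither slot constraint, and both constraints hold when all $x_i$ are zero. The result is lighter than the optimum, so its weight is at most $T-1$. This gives $T^*\le T+w_{\max}-1$, and hence $T^*\le L$. Finally, $L<2T$ gives the running time. ■

## 4. Numerical Example

We illustrate Lexico_Cover on an upright instance with $n=2$ and $T=5$, worked by hand. Let $(w_1,b_1,\gamma_1,\lambda_1)=(2,4,1,2)$ and $(w_2,b_2,\gamma_2,\lambda_2)=(2,2,1,3)$. The three patterns cost $(0,0),(4,-2),(6,-3)$ at slot 1 and $(0,0),(2,-3),(4,-4)$ at slot 2.

**Table 1** Values of $F_k(t)$

| | $t=0$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|---|---|
| $k=0$ | $(0,0)$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
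| $k=1$ | $(0,0)$ | $(4,-2)$ | $(4,-2)$ | $(4,-2)$ | $(4,-2)$ | $(6,-3)$ |
| $k=2$ | $(0,0)$ | $(2,-3)$ | $(2,-3)$ | $(4,-4)$ | $(4,-4)$ | $(6,-5)$ |

The last entry of Table 1 is $F_2(5)=\min\{(6,-3),(6,-5),(8,-6)\}$. It is attained by releasing the two booster items, with total weight $6$ and total priority $5$. The optimal weight $6$ is found although the table has no column beyond $T=5$.

## 5. Conclusions

In this paper, we derived the $O(nT)$ time bound for upright and diagonal food packing problems with positive integer data from the single recursion (3). Because the table is indexed by the weight still required, the proof needs no estimate of the optimal weight and applies to items of any positive integer weight. The estimate $T^*<T+w_{\max}$ is needed only to justify the cutoff built into the original algorithms, which we verified for both types at once under the original assumptions.
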